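\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{span}

\title{A Short Proof of the Optimal Rate of\\ Anderson-Chebyshev Acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Anderson acceleration} speeds up a fixed point iteration by mixing its recent iterates. \citet{li2020} showed that, with Chebyshev mixing parameters and a restriction on the memory, it minimizes a quadratic function of condition number $\kappa$ in the optimal $O(\sqrt\kappa\ln\frac1\epsilon)$ iterations. We give a short, self-contained proof of this theorem with the same constants. It consists of one scalar inequality and the factorization of $p^{2T}+q^{2T}$, and it requires no facts about Chebyshev polynomials. We also show by example that the restriction on the memory cannot be dropped.
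\end{abstract}

\section{Introduction}

Fitting a model to data often comes down to minimizing a smooth function $f$. Gradient descent does so by iterating a map such as $G(x)=x-\nabla f(x)$, and it is slow when $f$ is ill-conditioned. \citet{anderson1965} proposed to keep the last $m+1$ iterates and to take the next step from the affine combination of them whose combined residual is smallest. Algorithm~\ref{alg:aa} gives the version studied by \citet{li2020}.\footnote{We follow the proof of their Theorem 1 in two conventions. The step size inside $G$ is $1$, and the output is the last point computed, $x_{T+1}$. (Their pseudocode returns $x_T$.)}

\begin{algorithm}[h]
\caption{Anderson Acceleration($m$)}\label{alg:aa}
\textbf{input:} $x_0$, $T$, and mixing parameters $\beta_1,\dots,\beta_T$\;
Write $F_t=G(x_t)-x_t=-\nabla f(x_t)$, and set $x_1=G(x_0)$\;
\For{$t=1,\dots,T$}{
Choose weights $\alpha_l$, $0\le l\le\min\{m,t\}$, with sum $1$ that minimize $\|\sum_l\alpha_lF_{t-l}\|$\;
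$\bar x_t=\sum_l\alpha_lx_{t-l}$, \quad $\bar F_t=\sum_l\alpha_lF_{t-l}$\;
$x_{t+1}=\bar x_t+\beta_t\bar F_t$\;
}
\Return $x_{T+1}$
\end{algorithm}

On quadratic functions, \citet{toth2015} obtained the rate $O(\kappa\ln\frac1\epsilon)$ with a fixed mixing parameter. The main theorem of \citet{li2020} lowers this to $O(\sqrt\kappa\ln\frac1\epsilon)$ by letting the parameter vary.

Their proof has two parts. The first solves each least-squares problem by a singular value decomposition, and bounds the norm of a product of noncommuting matrices in terms of a polynomial min-max problem. The second estimates that problem by Chebyshev polynomials, using their recurrence, their cosine form, their roots, a rescaling, and their growth outside $[-1,1]$. We replace each part by a few lines.

\subsection{Our Contributions}

\begin{enumerate}
\item We follow a single eigencoordinate of the actual residual. The first part of the proof then becomes the scalar inequality \eqref{eq:step}. No singular value decomposition, matrix product estimate or min-max problem is needed.

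\item We replace the second part by the identity \eqref{eq:prod}, which comes from the roots of $z^{2T}=-1$. Evaluating it at an eigenvalue and at $0$ gives the final bound of Li and Li (Theorem~\ref{thm:main}).

\item Separately from the proof, we examine the hypothesis. Appendix~\ref{app:def} discusses the quantifiers that the original definition leaves implicit. Appendix~\ref{app:lower} shows that the theorem fails if the memory is unrestricted.
\end{enumerate}

\subsection{Related Work}

The closest work is \citep{li2020}, and we know of no other proof of their theorem for $m\ge1$. The theorem, its hypothesis, and the idea of paying a small factor in the eigenbasis for each projection are theirs. The residual recursion \eqref{eq:rec} also appears in their proof. Deriving it by viewing $\bar F_t$ as the shortest vector of an affine space is standard; see, e.g., \citep[Section~2]{lerman2026}.

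For $m=0$ the theorem is the classical result of \citet{young1953} on gradient descent. Recent accounts, such as \citep{agarwal2021,altschuler2026}, obtain it from properties of Chebyshev polynomials. The factorization we use instead goes back to Cotes, and \citet{euler1783} used it to write $\cos n\varphi$ as a product. It is a homogeneous form of the closed formula for a Chebyshev polynomial, so neither \eqref{eq:prod} nor \eqref{eq:scalar} is a new fact. Its advantage is that one formula supplies the roots, the bound on the spectrum, and the value at $0$.

With unlimited memory, Anderson acceleration on linear problems is essentially GMRES \citep{walker2011,potra2013}. For finite memory and $\beta_t=1$, \citet{lerman2026} determine when it improves on the contraction factor of an affine map, and \citet{quartz2026} study its global convergence for nonlinear contractions. Our proof uses none of these results.

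\section{The Quadratic Case}\label{sec:quad}

Let $A$ be a symmetric matrix with $\mu I\preceq A\preceq LI$, where $0<\mu\le L$. The problem is
\begin{equation}\label{eq:problem}
\min_{x\in\R^d} f(x)=\tfrac12x^\top Ax-b^\top x,
\end{equation}
so that $F_t=b-Ax_t$. Fix orthonormal eigenvectors $v_1,\dots,v_d$ of $A$, with eigenvalues $\lambda_1,\dots,\lambda_d$. Norms are Euclidean, and we write
\[
\kappa=\frac L\mu,\qquad
\delta=\frac1{\sqrt\kappa+1},\qquad
\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}=1-2\delta .
\]

\begin{theorem}[Li and Li]\label{thm:main}
Run Algorithm~\ref{alg:aa} on problem \eqref{eq:problem} with
\begin{equation}\label{eq:beta}
\beta_t^{-1}=\frac{L+\mu}2+\frac{L-\mu}2\cos\theta_t,\qquad
\theta_t=\frac{(2t-1)\pi}{2T},\qquad t=1,\dots,T.
\end{equation}
If $0\le m\le k$, with $k$ as in Definition~\ref{def:k}, then
\begin{equation}\label{eq:main}
\|\nabla f(x_{T+1})\|\le2\rho^{T/2}\,\|\nabla f(x_1)\|.
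\end{equation}
In particular, for $0<\epsilon\le\frac12$, taking $T=\lceil(\sqrt\kappa+1)\ln\frac2\epsilon\rceil=O(\sqrt\kappa\ln\frac1\epsilon)$ gives $\|\nabla f(x_{T+1})\|\le\epsilon\|\nabla f(x_1)\|$.
\end{theorem}

\noindent\textbf{Remark:} Inequality \eqref{eq:main} is exactly the bound reached at the end of the original proof. The rate is optimal in that it matches the lower bound of \citet{nesterov2004} for first-order methods, which we rederive for the gradient norm in Appendix~\ref{app:lower}.

\medskip
The number $k$ limits how much the least-squares step may enlarge an eigencoordinate.

\begin{definition}\label{def:k}
For $1\le t\le T$ and a window length $j\ge0$, let $P_{t,j}$ be the orthogonal projection onto the orthogonal complement of $\spn\{A(x_{t-l}-x_t):1\le l\le\min\{j,t\}\}$. Let $k$ be the largest integer (possibly $\infty$) such that
\begin{equation}\label{eq:hyp}
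|\ip{P_{t,j}\,c}{v_i}|\le(1+\delta)\,|\ip{c}{v_i}|
\end{equation}
holds with $c=F_t$ for all $i$, all $t$ and all $j\le k$.
\end{definition}

Since $P_{t,0}=I$, the choice $m=0$ is always allowed. Li and Li print \eqref{eq:hyp} without absolute values, for an unspecified unit vector $c$. Their proof applies it to the magnitudes of the coordinates, at every iteration, with window $m$, and to the vectors generated from an arbitrary unit vector. We use only the case $j=m$, $c=F_t$, so we assume no more than they do.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The vector $\bar F_t$ is the shortest one in $F_t+\spn\{F_t-F_{t-l}:1\le l\le\min\{m,t\}\}$. Since $F_t-F_{t-l}=A(x_{t-l}-x_t)$, it equals $P_{t,m}F_t$. It also equals $b-A\bar x_t$, because the weights sum to $1$. Hence
\begin{equation}\label{eq:rec}
F_{t+1}=b-A(\bar x_t+\beta_t\bar F_t)=(I-\beta_tA)P_{t,m}F_t .
\end{equation}
Taking the inner product with $v_i$ and applying \eqref{eq:hyp} gives
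\begin{equation}\label{eq:step}
|\ip{F_{t+1}}{v_i}|\le(1+\delta)\,|1-\beta_t\lambda_i|\,|\ip{F_t}{v_i}|.
\end{equation}

The $2T$ numbers $e^{\pm\mathrm i\theta_t}$ are the roots of $z^{2T}+1$, so $z^{2T}+1=\prod_{t=1}^T(z^2-2z\cos\theta_t+1)$. Setting $z=-p/q$ and clearing denominators gives the polynomial identity
\[
p^{2T}+q^{2T}=\prod_{t=1}^T\bigl(p^2+q^2+2pq\cos\theta_t\bigr).
\]
For real $\lambda\le L$, take the complex numbers $p,q=\frac12\bigl(\sqrt{L-\lambda}\pm\sqrt{\mu-\lambda}\bigr)$. Then $p^2+q^2=\frac{L+\mu}2-\lambda$ and $2pq=\frac{L-\mu}2$, so by \eqref{eq:beta} the identity reads
\begin{equation}\label{eq:prod}
\prod_{t=1}^T(\beta_t^{-1}-\lambda)=p^{2T}+q^{2T}.
\end{equation}
At $\lambda=\lambda_i\in[\mu,L]$, the numbers $p,q$ are complex conjugates, so $|p|^2=|q|^2=pq=(L-\mu)/4$. At $\lambda=0$, they are real and $p^2=(\sqrt L+\sqrt\mu)^2/4$. Dividing the two evaluations gives
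\begin{equation}\label{eq:scalar}
\prod_{t=1}^T|1-\beta_t\lambda_i|
=\frac{\prod_t|\beta_t^{-1}-\lambda_i|}{\prod_t\beta_t^{-1}}
\le\frac{2(L-\mu)^T}{(\sqrt L+\sqrt\mu)^{2T}}=2\rho^T .
\end{equation}

Now apply \eqref{eq:step} for $t=1,\dots,T$. By \eqref{eq:scalar} and $(1+\delta)^2\rho=1-3\delta^2-2\delta^3\le1$,
\[
|\ip{F_{T+1}}{v_i}|\le2(1+\delta)^T\rho^T\,|\ip{F_1}{v_i}|\le2\rho^{T/2}\,|\ip{F_1}{v_i}|.
\]
Squaring and summing over $i$ proves \eqref{eq:main}. The iteration count follows from $\rho^{T/2}\le e^{-\delta T}$.
\end{proof}

\section{Conclusion}

The optimal rate of Anderson-Chebyshev acceleration follows from a one-step bound on each eigencoordinate and one classical factorization. Like the original proof, ours takes the restriction $m\le k$ as a hypothesis on the run. The restriction cannot be removed altogether, but we do not know whether the same order of convergence holds without it for a fixed small $m\ge1$.

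\appendix

\section{Other Readings of the Definition of $k$}\label{app:def}

The proof of Theorem~\ref{thm:main} uses neither appendix. Here we check that nothing was lost in making Definition~\ref{def:k} explicit.

\paragraph{All unit vectors $c$.}
Without absolute values this reading can never hold, since applying it to $c$ and to $-c$ gives $P_{t,j}c=(1+\delta)c$.

With absolute values, suppose that \eqref{eq:hyp} holds for all $c$, $i$ and $t$, even at just one window $j\ge1$. Taking $c=v_1,\dots,v_d$ shows that $P_{1,j}$ is diagonal in the eigenbasis. Its kernel is $\spn\{AF_0\}$, so $F_0$ is a multiple of a single $v_i$. By \eqref{eq:rec} and induction, so is every $F_t$. Each projection of $F_t$ in Definition~\ref{def:k} is then $0$ or $F_t$, and $k=\infty$. Thus Theorem~\ref{thm:main} covers this reading.

\paragraph{The vector $c=F_t$, with a weaker condition.}
One might omit the absolute values, or impose \eqref{eq:hyp} only at the largest window. Either change makes the bound \eqref{eq:main} false. Take $T=2$, $m=1$, a large number $n$, and
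\[
\mu=\frac{n+1}{n^2+1},\qquad L=\frac54,\qquad A=\operatorname{diag}(\mu,n\mu),\qquad x_0=0,\qquad b=(1,-1),
\]
with $v_1,v_2$ the standard basis. The residual $F_1=\frac{n-1}{n^2+1}(n,1)$ is orthogonal to $AF_0=\mu(1,-n)$. Hence $P_{1,j}F_1=F_1$ for every $j$, and $F_2=(I-\beta_1A)F_1$. Since $AF_1$ is parallel to $(1,1)$, the map $P_{2,1}$ projects onto the line spanned by $(1,-1)$, while $P_{2,j}=0$ for $j\ge2$. As $n\to\infty$,
\[
\beta_1\to\tfrac45(4-2\sqrt2)<1,\qquad
\beta_2\to\tfrac45(4+2\sqrt2)>5,\qquad
F_1,F_2\to(1,0),\qquad
P_{2,1}F_2\to(\tfrac12,-\tfrac12).
\]
For large $n$, both $F_1$ and $F_2$ have positive coordinates. So \eqref{eq:hyp} holds without absolute values at every window, and with absolute values at every window $j\ge2$. But by \eqref{eq:rec} the second coordinate of $F_3$ has a limit greater than $2$. Thus $\|F_3\|>2\|F_1\|$ for large $n$, which violates \eqref{eq:main}.

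\section{Optimality and Unrestricted Memory}\label{app:lower}

One instance shows both that the rate is optimal and that some restriction on $m$ is needed. It is a variant of the tridiagonal example of \citet{nesterov2004}, and part (i) below is his argument. The computation in part (ii) is a case of the equivalence with GMRES \citep{walker2011,potra2013}.

\begin{proposition}
For every $\kappa>1$ and $T\ge1$, there is an instance of \eqref{eq:problem} with $L/\mu=\kappa$ and $d=2T+1$ on which the following hold for $x_0=0$ and $x_1=G(x_0)$.
\begin{enumerate}
\item[(i)] Every method with $x_{t+1}\in\spn\{F_0,\dots,F_t\}$ for all $t$ has $\|F_{T+1}\|\ge\rho^T\|F_1\|/\sqrt2$.
\item[(ii)] Algorithm~\ref{alg:aa} with $m\ge T$ and parameters \eqref{eq:beta} has $\|F_{T+1}\|\ge\beta_T\rho^{T+1}\|F_1\|/\sqrt{2T}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $e_0,\dots,e_{2T}$ be the standard basis, put $e_{-1}=e_{2T+1}=0$, and let $Se_j=e_{j+1}$ for $0\le j\le 2T$. Define
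\[
A=(I-\rho S)^\top(I-\rho S),\qquad r_t=\sum_{j=t}^{2T}\rho^je_j,\qquad b=r_0 .
\]
Since $\|S\|=1$, we may take $\mu=(1-\rho)^2$ and $L=(1+\rho)^2$, and then $L/\mu=\kappa$. From $(I-\rho S)r_t=\rho^te_t$ we get $Ar_t=\rho^t(e_t-\rho e_{t-1})$. In particular, $F_0=r_0$ and $F_1=r_1$. The affine hull of $r_0,\dots,r_t$ is $V_t=r_0+\spn\{e_0,\dots,e_{t-1}\}$, and its shortest vector is $r_t$.

(i) If $F_0,\dots,F_t\in V_t$, then $F_{t+1}\in r_0+\spn\{Ar_0,\dots,Ar_t\}\subseteq V_{t+1}$. By induction $F_{T+1}\in V_{T+1}$, so
\[
\|F_{T+1}\|^2\ge\|r_{T+1}\|^2=\rho^{2T}\sum_{j=1}^T\rho^{2j}\ge\tfrac12\rho^{2T}\|r_1\|^2 .
\]

(ii) Suppose that the affine hull of $F_0,\dots,F_t$ is $V_t$, as it is for $t=1$. Since $m\ge T$, we have $\bar F_t=r_t$, and so
\[
F_{t+1}=r_t-\beta_t\rho^t(e_t-\rho e_{t-1})\in V_{t+1}\setminus V_t .
\]
The affine hull of $F_0,\dots,F_{t+1}$ is therefore $V_{t+1}$, and the formula holds for all $1\le t\le T$. The $e_{T-1}$-coordinate of $F_{T+1}$ is thus $\beta_T\rho^{T+1}$, while $\|F_1\|\le\sqrt{2T}$.
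\end{proof}

By (i), guaranteeing relative accuracy $\epsilon$ requires $T\ge\frac{\sqrt\kappa-1}2\ln\frac1{\sqrt2\,\epsilon}$, which matches Theorem~\ref{thm:main} in order.

For (ii), fix any positive integer $C$, and let $\kappa=n^2$ and $T=Cn$ with $n\to\infty$ through the integers. Then $\rho^{T+1}\to e^{-2C}$ and $\beta_T^{-1}=\mu+(L-\mu)\sin^2\frac{\pi}{4T}=O(n^{-2})$. Hence $\|F_{T+1}\|/\|F_1\|\to\infty$. With unrestricted memory, there is therefore no constant $C$ for which $C\sqrt\kappa$ iterations always halve the gradient norm.

\end{document}
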